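\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{Capping Committed Spend:\\ Optimal Cloud Contracts when Buyers Can Walk Away}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller contracts with a buyer who privately forecasts their demand before learning it. The buyer can later exit, to a spot market if one exists, at a penalty that is capped. A cap of zero is an ex post participation constraint. We derive the optimal mechanism for every cap, with a continuum of forecasts. We assume constant-elasticity demand, a multiplicative forecast error, and two shape conditions that hold, for example, for lognormal, gamma or Weibull forecasts with lognormal or Weibull errors. Buyers who commit less than a binding cap face lower unit prices than without it. Buyers at the cap are fully separated by volume discounts, which start later and go deeper as the forecast rises. Under the same assumptions, every sufficiently mild binding cap strictly raises both total surplus and buyer surplus. A complete ban on commitments can benefit every buyer type and yet lower total surplus.

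\medskip\noindent\textsc{Keywords:} Sequential Screening, Ex Post Participation, Committed Spend, Volume Discounts, Cloud Computing

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86, L51.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Large customers of cloud providers often promise a minimum expenditure in return for lower prices. The promise is made before demand is known, and it must be honored even if the customer would later prefer to buy elsewhere. Competition authorities have therefore asked whether such agreements should be restricted.

An answer requires knowing what the provider would offer instead. \citet{bw} derive the optimal contract when the buyer can commit without limit, and name the comparison with ex post constraints as an open question. The difficulty is that the standard solution screens forecasts through fixed payments. Once these are capped, the seller must screen through the shape of the price schedule alone. The schedules then cross, and the usual monotonicity argument for incentive compatibility is not available.

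This paper solves the problem in the multiplicative setting of \citet{bw}, under one shape condition on forecasts and one on forecast errors. The buyer may exit after learning their demand by paying at most $K$. The cap may be a regulation, a limit on enforceable damages, or the largest deposit that a young firm can post.

Our first result characterizes the optimal mechanism for every cap, demand elasticity and spot price. The virtual value combines two inverse hazard rates, that of the forecast and that of the forecast error. Their weights solve a pair of differential equations. The main work is to prove, from conditions on the primitives, that this solution satisfies every global incentive constraint. The cap replaces larger commitments by volume discounts. Forecasts are never pooled at the cap, even when $K=0$.

Our second result is that, in this model, unrestricted commitment never maximizes total surplus. A cap distorts the purchases of the large buyers who reach it. It also makes it harder to collect rents from them, so the seller lowers prices for smaller buyers. For a mild cap the second effect always dominates. A ban is a different matter: without a spot market it lowers expected output, and when forecasts are concentrated it lowers total surplus as well.

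\subsection{Related Literature}

Sequential screening originates with \citet{cl}; see also \citet{es}, \citet{pst} and \citet{bs}. Our period-1 problem is that of \citet{mr}.

The closest work imposes ex post participation. With unit demand, \citet{ks15} give conditions under which the optimal contract ignores the forecast. \citet{bcw} find necessary and sufficient conditions for this, and completely solve the case of two forecasts. \citet{ks16} show that with multiple units the seller does screen forecasts, by schedules that are not monotone in the forecast, and they give conditions under which such schedules are incentive compatible. The insight that schedules must cross is theirs, and crossing schedules appear in static screening in \citet{mm}. To our knowledge, the multi-unit problem has not previously been solved for a continuum of forecasts, nor has the welfare effect of a cap been determined. \citet{heu} lets the seller design the buyer's learning, which we take as given. \citet{kl} and \citet{ks25} study financial constraints in repeated trade.

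We treat the spot market with the multiplier method of \citet{jul}. For $K=\infty$ this is a routine application, which completes Proposition 3 of \citet{bw} under our assumptions. Our spot market is competitive, so the case for a cap does not rest on entry deterrence as in \citet{ab}.

\section{Model}

A seller produces a quantity $q\geq0$ at constant marginal cost $c>0$. A buyer with value $v$ who pays $t$ obtains $vq^\alpha-t$, where $\alpha\in(0,1)$. Let $k=1/(1-\alpha)$ be the elasticity of demand. We choose units so that $c=\alpha$. The efficient quantity is then $v^k$.

The value is $v=\theta z$, with $\theta$ and $z$ independent. The buyer privately observes the forecast $\theta$ in period 0, when the contract is signed, and $v$ in period 1, when trade occurs. We index types by $s=\log\theta$, which has distribution $F$ and a positive density $f$ on $(-\infty,\bar s)$, where $\bar s\leq\infty$. The error $\varepsilon=\log z$ has distribution $H$ and a positive density $h$ on $\mathbb R$. Both densities are $C^2$. Write $\bar F=1-F$, $\bar H=1-H$, and
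\[
a=-f'/f,\qquad \eta=h/\bar H,\qquad n=1/\eta .
\]

\begin{assumption}[Regular Forecasts]\label{a1}
The function $a$ is weakly increasing and convex.
\end{assumption}

\begin{assumption}[Regular Errors]\label{a2}
The hazard rate $\eta$ is increasing, convex and log-concave.
\end{assumption}

We maintain both assumptions throughout. The first holds if $\theta$ is lognormal, gamma, Weibull, or uniform on $(0,\bar\theta)$. The second holds if $z$ is Weibull, since $\eta$ is then an exponential function. It also holds if $z$ is lognormal: the normal hazard rate is convex \citep{sam}, and its reciprocal $\int_0^\infty e^{-\varepsilon x-x^2/2}dx$ is log-convex.

We record some consequences. The function $a$ is negative near $-\infty$, hence strictly increasing wherever it is positive, and it is unbounded if $\bar s=\infty$. So $\theta$ has all moments, $f(-\infty)=0$, and $\bar F/f$ decreases to zero. Since $f(s)\geq\int_s^{\bar s}af$ and $f(s)=-\int_{-\infty}^saf$,
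\begin{equation}\label{lc}
a\bar F<f\quad\text{and}\quad -aF\leq f .
\end{equation}
Next, $\eta'>0$, and $\eta$ has range $(0,\infty)$ and grows at most exponentially. Thus
\[
P(\varepsilon)=e^{k\varepsilon}\bar H(\varepsilon)
\]
is bounded and vanishes faster than any power of $n$ as $\varepsilon\to\infty$. Let $\zeta=\E[z^k]$, so that $\E[z^kn]=\int P\,d\varepsilon=\zeta/k$.

In period 1 a spot market sells at the price $p^S\in(c,\infty]$, where $p^S=\infty$ means that there is none. Let $A_S=c/p^S$. On the spot market the buyer would purchase $(A_Sv)^k$ and obtain $u^S(v)=A_S^{k-1}v^k/k$.

The seller commits to a direct mechanism $(q(s,v),t(s,v))$, with $q$ and $t$ integrable. Let $u(s,v)=vq(s,v)^\alpha-t(s,v)$. The seller maximizes $\E[t-cq]$ subject to, for all $s,\hat s,v,\hat v$,
\begin{align}
&\E[u(s,v)\mid s]\geq\E[u(\hat s,v)\mid s],\tag{IC0}\\
&u(s,v)\geq vq(s,\hat v)^\alpha-t(s,\hat v),\tag{IC1}\\
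&U(s):=\E[u(s,v)-u^S(v)\mid s]\geq0,\tag{IR}\\
&u(s,v)\geq u^S(v)-K.\tag{EX}
\end{align}
The exit constraint (EX) says that the buyer would not pay $K\in[0,\infty]$ to leave. It also rules out deviations that combine a false forecast with exit. The case $K=\infty$ is the problem of \citet{bw}, and $K=0$ is the ex post problem. Lotteries do not help, because cost is convex in $q^\alpha$.

\section{Optimal Dynamic Mechanism}

We first construct the optimal direct mechanism. We then describe the tariffs that implement it.

\subsection{Dynamic Direct Mechanism}

Let $x=q^\alpha-(A_Sv)^{k-1}$ be the allocation net of the spot allocation. By (IC1), $u$ is convex and increasing in $v$. By (IC0), the gross rent $\E[u\mid s]$ is convex and increasing in $\theta$, with subgradient $\E[zq^\alpha\mid s]$. Hence, almost everywhere,
\begin{equation}\label{env}
\partial_v(u-u^S)=x,\qquad U'(s)=\E[vx\mid s].
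\end{equation}

The optimal allocation will take the form
\begin{equation}\label{alloc}
q^*=\varphi^k,\qquad \varphi(s,v)=v\max\{A_S,r\},\qquad r=A(s)-\ell(s)\,n(\varepsilon),
\end{equation}
where $\varepsilon=\log v-s$. Here $f\ell$ is the multiplier on the exit constraint. Define $\chi(r)=\max\{r,A_S\}^{k-1}-A_S^{k-1}$, so that $x=v^{k-1}\chi(r)$, and
\[
Q(A,\ell)=\E\big[z^k\chi(A-\ell n)\big],\qquad R(A,\ell)=\E\big[z^kn\,\chi(A-\ell n)\big].
\]
Note that $Q(A,0)=kR(A,0)=\zeta\chi(A)$. By \eqref{env}, $e^{ks}Q$ is the slope of $U$, and $e^{ks}R$ is the expected net rent before any fixed payment. Transfers are therefore given by
\begin{equation}\label{transfer}
u(s,v)=u^S(v)-B(s)+\int_0^vx(s,\hat v)\,d\hat v,\qquad B=e^{ks}R(A,\ell)-U .
\end{equation}
The fixed payment $B$ is the buyer's minimum spend, and (EX) requires $B\leq K$. We determine $A$, $\ell$ and $U$ from the system
\begin{equation}\label{sys}
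\begin{gathered}
\Lambda'=-f\ell,\qquad U'=e^{ks}Q(A,\ell),\\
A=1-\frac{\bar F-\Lambda}{f},\qquad \ell=\min\big\{l\geq0: e^{ks}R(A,l)\leq U+K\big\},
\end{gathered}
\end{equation}
in the unknowns $(\Lambda,U)$, with $U+K>0$ and the boundary conditions
\begin{equation}\label{bc}
U(-\infty)=0,\qquad 0\leq\Lambda\leq\bar F .
\end{equation}

Without a cap, $\Lambda=\ell=0$. We mark this benchmark by the subscript $c$, for commitment:
\[
A_c=1-\frac{\bar F}{f},\qquad B_c(s)=\frac\zeta k\int_{-\infty}^se^{k\sigma}\,d\chi(A_c(\sigma)),\qquad \bar K=\sup_sB_c(s)\in(0,\infty].
\]
By \eqref{lc}, $A_c$ increases strictly from $-\infty$ to $1$. Define $s_c$ by $A_c(s_c)=A_S$. The benchmark solves \eqref{sys}--\eqref{bc} when $K\geq\bar K$. We call the cap \emph{binding} if $K<\bar K$.

Global incentive compatibility will turn on the monotonicity of $A$. From \eqref{sys},
\begin{equation}\label{A1}
A'=1-\ell-a(1-A),\qquad\text{and}\qquad a(1-A)<1\ \text{ whenever }0\leq\Lambda<1,
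\end{equation}
where the inequality follows from \eqref{lc}.

Where $\ell>0$, we have $A>A_S$ and $U+K=e^{ks}R(A,\ell)$. On this region $Q$ and $R$ are $C^1$ and may be differentiated under the integral. Indeed, $\chi'$ has at worst an integrable power singularity at the cutoff $r=A_S$, and $n'\neq0$ there. Integration by parts gives $Q-kR=-\ell\int P\chi'(r)n'\,d\varepsilon$. Differentiating $U+K=e^{ks}R$ then yields
\begin{equation}\label{foc}
\int P\chi'(r)\,n\,J\,d\varepsilon=0,\qquad J(\varepsilon):=A'\eta(\varepsilon)-\ell'-\ell\,\frac{\eta'(\varepsilon)}{\eta(\varepsilon)} .
\end{equation}
The product $nJ$ is the derivative of $r$ in the reported type, holding $v$ fixed. Solving \eqref{foc} gives $\ell'=\xi A'-\Phi$, where
\[
\xi=\frac{\int P\chi'(r)\,d\varepsilon}{\int P\chi'(r)\,n\,d\varepsilon},\qquad
\Phi=\ell\,\frac{\int P\chi'(r)(-n')\,d\varepsilon}{\int P\chi'(r)\,n\,d\varepsilon}>0 .
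\]
We have $\xi\geq\ell/A$, because $\chi'(r)=0$ unless $n<A/\ell$. Thus, where $\ell>0$,
\begin{equation}\label{A2}
A''=\Phi-a'(1-A)+(a-\xi)A',\qquad\text{and}\qquad A'\leq0\ \Longrightarrow\ (\ell/A)'<0 .
\end{equation}

\begin{lemma}[Monotonicity of $\Phi$]\label{lem}
As a function of $A>A_S$ and $\ell/A>0$, $\Phi$ is strictly increasing in each argument.
\end{lemma}

\begin{proof}
Use $n\in(0,\infty)$ as the variable of integration, and regard $P$ and $b=\eta/\eta'$ as functions of $n$. In this proof, primes on $P$ and $b$ denote derivatives in $n$. By Assumption \ref{a2}, $b$ is weakly decreasing and $nb=1/\eta'$ is weakly increasing. Let
\[
T=-nP'/P=(k-1/n)\,b,\qquad L=A/\ell,\qquad \varrho=1-A_S/A .
\]
Let $\langle\cdot\rangle$ denote the average over $n\in(0,\varrho L)$ with weight $P(n)(L-n)^{k-2}$. Since $|d\varepsilon|=b\,dn/n$, we have $\Phi=A/(L\langle b\rangle)$.

Raising $A$ at fixed $L$ weakly raises $\varrho$, and so weakly lowers $\langle b\rangle$. It remains to show that $L\langle b\rangle$ is strictly increasing in $L$ at fixed $\varrho$. Changing the variable to $n/L$ and differentiating,
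\[
\frac{d}{dL}\big(L\langle b\rangle\big)=\langle(nb)'\rangle-\Cov(b,T).
\]

Suppose first that $\langle T\rangle<0$. The function $T$ is negative and strictly increasing for $n<1/k$, and nonnegative afterwards. So $T-\langle T\rangle$ changes sign exactly once, from negative to positive. Hence $\Cov(b,T)\leq0$. The inequality is strict unless $b$ is constant on $(0,\varrho L)$, in which case $(nb)'>0$. Either way the derivative is positive.

Suppose next that $\langle T\rangle\geq0$, and let $b_*=b(\varrho L)>0$. Since $b\geq b_*$, we have $\Cov(b,T)\leq\langle(b-b_*)T\rangle$. The function $n(b-b_*)P\,(L-n)^{k-2}$ vanishes at both ends of $(0,\varrho L)$; for $\varrho=1$ this uses $k>1$. Integrating its derivative gives
\[
\langle(b-b_*)T\rangle=\langle(nb)'\rangle-b_*+(2-k)\Big\langle\frac{n(b-b_*)}{L-n}\Big\rangle .
\]
Because $nb\leq\varrho Lb_*\leq Lb_*$, the last ratio lies in $[0,b_*]$. As $2-k<1$, the right side is strictly less than $\langle(nb)'\rangle$.
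\end{proof}

\begin{theorem}[Optimal Dynamic Direct Mechanism]\label{t1}
Under Assumptions \ref{a1}--\ref{a2}, for every $\alpha\in(0,1)$, $p^S\in(c,\infty]$ and $K\in[0,\infty]$, the system \eqref{sys}--\eqref{bc} has a solution with $A$ strictly increasing. The mechanism \eqref{alloc}--\eqref{transfer} built from this solution is optimal. Every optimal mechanism has the allocation $q^*$ almost everywhere.
\end{theorem}

\begin{proof}
If $K\geq\bar K$, take the benchmark solution and use only Steps 3 and 5, with $s_K=\bar s$. Now let $K<\bar K$. Steps 1--3 treat $K>0$, and Step 4 treats $K=0$.

\emph{Step 1: Existence.} Fix $\Lambda_0\in[0,1)$. The constant pair $(\Lambda,U)=(\Lambda_0,0)$ solves \eqref{sys} near $-\infty$, where $A<A_S$. We continue it forward.

The right side of \eqref{sys} is continuous. Near a point with $A\leq A_S$ we have $\ell=0$, so $\Lambda$ is constant and $U$ is an integral. Where $A>A_S$ the right side is locally Lipschitz. To see this, note that
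\[
Q_A=\int P\eta\chi',\qquad R_A=-Q_\ell=\int P\chi',\qquad -R_\ell=\int Pn\chi' .
\]
As $\ell\downarrow0$, the last integral stays away from zero and the first two stay bounded, locally uniformly in $A$. When $\chi'$ is unbounded, the range $n\in(L/2,L)$ contributes a bounded amount, because $P$, $b$ and $\eta$ are bounded for large $n$. Solutions are therefore unique and continuous in $\Lambda_0$. They extend to all $s<\bar s$, because $\Lambda\leq\Lambda_0$ and $U\geq0$ bound $\ell$ and $U'$ on compact intervals.

Let $\Omega_-$ be the set of $\Lambda_0$ for which $\Lambda<0$ somewhere. Let $\Omega_+$ be the set for which $\Lambda>\bar F$, that is $A>1$, somewhere. Both are open in $[0,1)$. We have $0\in\Omega_-$, since otherwise $\Lambda=\ell=0$ throughout and $B_c\leq K$. Next, choose $s_1$ with $e^{ks_1}R(1,0)<K$, and let $\Lambda_0>\bar F(s_1)$. If $A\leq1$ up to $s_1$, then $\ell=0$ there and $\Lambda(s_1)=\Lambda_0>\bar F(s_1)$, a contradiction. So $\Omega_+$ is nonempty.

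The two sets are disjoint. If $A$ ever exceeds $1$, there is a point with $A>1$ and $A'>0$. At a first later zero of $A'$ we would have $\ell>0$ by \eqref{A1}. Then $A''>0$ by \eqref{A2}, which is impossible at such a zero. So $A$ stays above $1$, and $\Lambda$ stays positive. Since $[0,1)$ is connected, some $\Lambda_0$ lies in neither set. Its solution satisfies \eqref{bc}, and so $A_c\leq A\leq1$.

\emph{Step 2: Monotonicity.} By \eqref{A1}, $A'>0$ wherever $\ell=0$, and in particular near $-\infty$. Suppose $A'<0$ on a maximal interval $(s_1,s_2)$. Then $s_2<\bar s$, because $A\leq1$ and $A\to1$ at $\bar s$. On $[s_1,s_2]$ we have $\ell>0$, and both $A$ and $\ell/A$ are decreasing, by \eqref{A2}. Lemma \ref{lem} and Assumption \ref{a1} imply that
\[
\kappa:=\Phi-a'(1-A)
\]
is strictly decreasing there. But $A'=0$ at both endpoints, so $\kappa(s_1)=A''(s_1)\leq0\leq A''(s_2)=\kappa(s_2)$. This is a contradiction, and so $A'\geq0$.

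If $A'=0$ on an interval, then $\kappa$ is both zero and strictly decreasing on it. Hence $A$ is strictly increasing.

\emph{Step 3: Feasibility.} Let $\tilde B=e^{ks}R(A,0)-U$. Then $\tilde B(-\infty)=0$ and
\[
d\tilde B=e^{ks}\big[Q(A,0)-Q(A,\ell)\big]\,ds+\frac\zeta ke^{ks}\,d\chi(A).
\]
So $\tilde B$ is zero up to $s_0:=\inf\{s:A(s)>A_S\}$ and strictly increasing afterwards. By \eqref{sys}, $B=\min\{\tilde B,K\}$, and $\ell>0$ exactly when $\tilde B>K$. This happens on an interval $(s_K,\bar s)$. The interval is nonempty if the cap is binding, since otherwise \eqref{bc} forces $\Lambda=0$.

The allocation is increasing in $v$, which gives (IC1). Also $x\geq0$, $B\leq K$ and $U\geq0$, which give (EX) and (IR). For (IC0), the net payoff of type $s$ from reporting $\hat s$ is
\[
w(s,\hat s)=-B(\hat s)+\int e^{ky}\chi\big(A(\hat s)-\ell(\hat s)n(y-\hat s)\big)\bar H(y-s)\,dy .
\]
It is continuous in $\hat s$. For $\hat s<s_K$ its differential in $\hat s$ is $(\zeta/k)(e^{ks}-e^{k\hat s})\,d\chi(A(\hat s))$, which has the sign of $s-\hat s$. For $\hat s>s_K$,
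\[
\frac{\partial w}{\partial\hat s}=e^{k\hat s}\int P\chi'(r)\,n\,J\;\frac{\bar H(\varepsilon+\hat s-s)}{\bar H(\varepsilon)}\,d\varepsilon ,
\]
with $r$ and $J$ evaluated at $\hat s$. The function $J$ is weakly increasing in $\varepsilon$, because $A'\geq0$ and $\eta$ is increasing and log-concave. Its weighted mean is zero by \eqref{foc}. The ratio of survival functions is increasing in $\varepsilon$ if $s>\hat s$, and decreasing if $s<\hat s$. So the derivative again has the sign of $s-\hat s$, and $\hat s=s$ is a global maximum.

\emph{Step 4: The cap $K=0$.} Take the solutions above for caps $K_j\downarrow0$, and fix $s_1>s_c$. We have $A_j(s_1)\geq A_c(s_1)>A_S$. By \eqref{A1} and Step 2, $\ell_j(s_1)\leq\bar\ell:=1+|a(s_1)|$. Any type can report $s_1$, so (IC0) gives
\[
U_j(s)+K_j\geq\int e^{ky}\chi\big(A_c(s_1)-\bar\ell\,n(y-s_1)\big)\bar H(y-s)\,dy>0 .
\]
Also $U_j\leq\zeta e^{ks}/k$. Thus, on compact intervals, $(\Lambda_j,U_j+K_j)$ stays in a compact set on which the right side of \eqref{sys} is continuous. By Arzel\`a--Ascoli, a subsequence converges locally uniformly to a solution of \eqref{sys}--\eqref{bc} for $K=0$, with $U>0$ and $A'\geq0$. The last paragraph of Step 2 and all of Step 3 apply to it. Since $U>0$ everywhere, $s_0=s_K=-\infty$.

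\emph{Step 5: Optimality.} Consider any feasible mechanism, with payoff $\hat u$, net allocation $\hat x$ and net rent $\hat U$. The function
\[
\bar\nu:=\bar F-f\big(1-\max\{A,A_S\}\big)=\max\Big\{\Lambda,\ \bar F\,\big(1-(1-A_S)f/\bar F\big)_+\Big\}
\]
decreases from $1$ to $0$. It is the survival function of a distribution $\nu$, whose density above $s_0$ is $f\ell$. Apply Fubini's theorem to the gross rent and to the spot rent, both of which are monotone. With \eqref{env}, this gives
\begin{equation}\label{d1}
\int\hat U\,dF=\int\hat U\,d\nu+\E\big[(1-\max\{A,A_S\})\,v\hat x\big].
\end{equation}

For $s\leq s_0$, (IR) gives $\hat U\geq0$. For $s>s_K$, let $n^*=(A-A_S)/\ell$. The function $\bar H\,(1-n^*\eta)_+$ is the survival function of a distribution $H_s$ supported on $\{n\geq n^*\}$. It differs from $\bar H$ by $h\min\{n,n^*\}$. So, by \eqref{env} and (EX),
\begin{equation}\label{d2}
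\hat U(s)=\int(\hat u-u^S)\,dH_s+\E\big[\min\{n,n^*\}\,v\hat x\mid s\big]\geq-K+\E\big[\min\{n,n^*\}\,v\hat x\mid s\big].
\end{equation}
For these types, $1-A+\ell\min\{n,n^*\}=1-\varphi/v$. Substituting into \eqref{d1},
\[
\int\hat U\,dF\geq\E[(v-\varphi)\hat x]-K\int f\ell\,ds ,
\]
where the last term is absent if $K\geq\bar K$. Profit equals $\E[v\hat q^\alpha-\alpha\hat q-u^S]-\int\hat U\,dF$. It is therefore at most $\E[\varphi\hat q^\alpha-\alpha\hat q]$ plus a constant that does not depend on the mechanism.

The unique pointwise maximizer of this bound is $\varphi^k$. Our mechanism attains the bound: it has $U=0$ for $s\leq s_0$, and $u-u^S=-K$ on the support of $H_s$ for $s>s_K$.
\end{proof}

\subsection{Two-Part Tariffs and Volume Discounts}

The mechanism is implemented by a menu of price schedules. The schedule of type $s$ has minimum spend $B(s)$. Its marginal price, at the quantity bought by value $v$, is $\alpha vq^{\alpha-1}=cv/\varphi$. Without a cap this equals $p^S$ for $s\leq s_c$ and $c/A_c(s)$ for $s>s_c$.

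\begin{proposition}[Optimal Tariffs under a Binding Cap]\label{p1}
Let $0<K<\bar K$. There are cutoffs $-\infty<s_0<s_K<\bar s$ with the following properties.
\begin{enumerate}
\item Types $s\leq s_0$ receive the terms of the spot market.
\item Types $s\in(s_0,s_K]$ receive two-part tariffs whose fee rises from $0$ to $K$. They face a strictly lower unit price, and are strictly better off, than without the cap.
\item Types $s>s_K$ have minimum spend $K$. They buy the spot quantity at marginal price $p^S$ (nothing, if $p^S=\infty$) until their value reaches a threshold $v^*(s)$. Beyond it, the marginal price falls strictly with quantity toward $c/A(s)$. The threshold is strictly increasing in $s$, and the limiting price is strictly decreasing in $s$.
\end{enumerate}
If $K=0$, every type receives a tariff of the third kind and strictly prefers it to the spot market.
\end{proposition}

\begin{proof}
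The cutoffs are those of Steps 3 and 4. Since $\ell>0$ near $\bar s$, we have $\Lambda>0$ and hence $A>A_c$ everywhere. On $(s_0,s_K]$ the unit price is $c/A$ and $U'=\zeta e^{ks}\chi(A)>U_c'$. This proves the second claim.

For $s>s_K$, the threshold solves $r=A_S$, and $r$ increases in $v$ toward $A(s)$. The function $J$ is weakly increasing and has mean zero above the threshold. So $J\leq0$ at the threshold, strictly when $A'>0$. Since $nJ$ is the derivative of $r$ in $s$ at fixed $v$, and $A'>0$ on a dense set, $v^*$ is strictly increasing.
\end{proof}

A buyer who reports a higher forecast thus gives up discounts on small volumes in exchange for deeper discounts on large ones. This exchange takes the place of a larger commitment. No marginal price exceeds $p^S$, so the buyer never wants to split purchases between the two sources, and no exclusivity clause is needed.

\begin{example}\label{ex}
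Let $\alpha=1/2$ and $p^S=\infty$. Let $\theta$ be uniform on $(0,1)$, and $z$ exponential with mean one. Without a cap, type $\theta>1/2$ commits $\theta-1/2$ and pays the unit price $c\,\theta/(2\theta-1)$, so $\bar K=1/2$. Under a binding cap, the capped types face the tariffs
\[
K+v^*\sqrt q+\frac{q}{2A},\qquad\text{where}\quad \theta\frac{dA}{d\theta}=2-A-\frac{Av^*}{\theta},\quad \frac{dv^*}{d\theta}=\frac\theta A\frac{dA}{d\theta},
\]
and $A\to1$ as $\theta\to1$.
\end{example}

\section{Contract Regulation}

We now compare outcomes across caps. Total surplus is $W_K=\E[vq^\alpha-cq]$ at the optimal mechanism, and buyer surplus is $W_K$ less profit. We first consider a mild cap and then a ban.

\subsection{A Cap on Committed Spend}

A cap raises $r$ by $\Lambda/f$ for every type, and lowers it by $\ell n$ for the capped types. The same multiplier drives both effects, which allows us to compare them.

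\begin{theorem}[A Mild Cap Raises Surplus]\label{t2}
Under Assumptions \ref{a1}--\ref{a2}, for every $\alpha\in(0,1)$ and $p^S\in(c,\infty]$, there is $K^*<\bar K$ such that every cap $K\in(K^*,\bar K)$ yields strictly higher total surplus and strictly higher buyer surplus than no cap. If $\alpha=1/2$, the same holds for every binding cap with
\[
K\geq K_*:=\tfrac12\,\zeta e^{2s_c}(1-A_S).
\]
\end{theorem}

\begin{proof}
A cap cannot raise profit, so it suffices to show that $W_K>W_\infty$.

\emph{Step 1: An identity.} For a bounded function $g(s,\varepsilon)$, define
\[
\mathcal B[g](s)=e^{ks}\E\big[z^kn\,g(s,\varepsilon)\big]-\int_{-\infty}^se^{k\sigma}\E\big[z^kg(\sigma,\varepsilon)\big]\,d\sigma .
\]
We have $r-A_c=\Lambda/f-\ell n$ and $\Lambda(s)=\int_s^{\bar s}f\ell$. By Fubini's theorem,
\begin{equation}\label{id}
\E\big[v^k(r-A_c)\,g\big]=-\int\mathcal B[g]\,f\ell\,ds .
\end{equation}
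Now $\mathcal B[\chi(A_c)]=B_c$, and $\mathcal B[\chi(r)]=K$ wherever $\ell>0$. Hence
\begin{equation}\label{sig}
\Sigma:=\E\big[v^k(r-A_c)(\chi(r)-\chi(A_c))\big]=\int(B_c-K)\,f\ell\,ds .
\end{equation}
The integrand on the left is nonnegative. Moreover $\Sigma>0$, since $r\to A>A_c$ as $\varepsilon\to\infty$.

\emph{Step 2: A pointwise bound.} Realized surplus is $v^k\omega(\max\{r,A_S\})$, where $\omega(r)=r^{k-1}-\alpha r^k$. The function $\omega$ is increasing on $[0,1]$, with $\omega'(1)=0$ and $\omega''(1)=-(k-1)$. We claim that there is $\gamma\in(0,1)$ such that, for all $\rho\leq1$ close to $1$ and all $r\leq1$,
\begin{equation}\label{pw}
\omega(\max\{r,A_S\})-\omega(\rho)\geq\omega'(\rho)(r-\rho)-\gamma\,(r-\rho)\big(\chi(r)-\chi(\rho)\big).
\end{equation}
As $r$ falls below $A_S$, the left side is constant and the right side falls. So we may take $r\in[A_S,1]$. The ratio
\[
\frac{\omega(\rho)+\omega'(\rho)(r-\rho)-\omega(r)}{(r-\rho)(r^{k-1}-\rho^{k-1})}
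\]
extends continuously to $(r,\rho)\in[0,1]\times(0,1]$. At $\rho=1$ it equals $1/2$ for $r=1$. It is below $1$ for $r<1$, because $\omega(1)-\omega(r)=\int_r^1(1-y)\,d(y^{k-1})$. Compactness proves the claim.

Fix $s_1>s_c$ such that \eqref{pw} holds with $\rho=A_c(s)$ for all $s>s_1$. Suppose that $s_K>s_1$. Types below $s_1$ have $A_c\leq r\leq1$, so their surplus does not fall. For the other types, apply \eqref{pw}, and then \eqref{id} with $g=\omega'(A_c)\mathbf 1_{s>s_1}$. Writing $\Gamma=-\mathcal B[g]$,
\begin{equation}\label{wb}
W_K-W_\infty\geq\int\Gamma f\ell\,ds-\gamma\Sigma=\int_{s_K}^{\bar s}\big[\Gamma-\gamma(B_c-K)\big]f\ell\,ds .
\end{equation}
For $s>s_1$,
\[
\Gamma(s)=\zeta\int_{s_1}^se^{k\sigma}\omega'(A_c(\sigma))\,d\sigma-\frac\zeta ke^{ks}\omega'(A_c(s)).
\]

\emph{Step 3: The bracket in \eqref{wb} is positive for high types.} We have $d\Gamma/dB_c=-\omega''(A_c)/\chi'(A_c)$, which tends to $1$ as $s\to\bar s$. If $\bar K=\infty$, then $\Gamma/B_c\to1>\gamma$. If $\bar K<\infty$, then
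\[
\frac\zeta ke^{ks}\big(\chi(1)-\chi(A_c(s))\big)\leq\bar K-B_c(s)\to0 .
\]
It follows that $e^{ks}\omega'(A_c)\to0$. So $\Gamma$ is eventually bounded away from zero, while $B_c-K\leq\bar K-K$. In both cases there is $s_2>s_1$ such that the bracket is positive for all $s>s_2$ and all $K$ close enough to $\bar K$.

\emph{Step 4: $s_K\to\bar s$ as $K\uparrow\bar K$.} We have $K=\tilde B(s_K)\leq\zeta e^{ks_K}/k$. This settles the case $\bar K=\infty$, and it bounds $s_K$ below in general. Let $\bar K<\infty$, and suppose that $s_K\to s^*<\bar s$ and $\Lambda_0\to\Lambda^*$ along a sequence of caps. Below $s_K$ we have $r=A_c+\Lambda_0/f$. Keeping only these types in \eqref{sig} and dividing by $\Lambda_0=\int f\ell>0$,
\[
\zeta\int_{-\infty}^{s_K}e^{ks}\big[\chi(A_c+\Lambda_0/f)-\chi(A_c)\big]ds\leq\bar K-K\to0 .
\]
So $\chi(A_c+\Lambda^*/f)=\chi(A_c)$ on $(-\infty,s^*]$. Then $K=\tilde B(s_K)\to B_c(s^*)<\bar K$, a contradiction. Steps 2--4 prove the first statement.

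\emph{Step 5: The case $\alpha=1/2$.} Here $\omega$ is quadratic, and \eqref{pw} holds with $\gamma=1/2$ for every $\rho\in[A_S,1]$. Take $s_1=s_c$. The surplus of lower types cannot fall, wherever $s_K$ lies, since they had the spot allocation. Now $\Gamma=B_c-K_*$ above $s_c$, and $\Gamma=B_c=0$ below. The inequality in \eqref{wb} and the identity \eqref{sig} give
\[
W_K-W_\infty\geq\tfrac12\Sigma+(K-K_*)\int f\ell\,ds>0 .\qedhere
\]
\end{proof}

The range of beneficial caps can be wide. In Example \ref{ex}, $K_*=1/4$. Every binding cap that is at least half of the largest unregulated commitment raises total surplus.

\subsection{A Ban on Committed Spend}

Finally, we compare $K=0$ with $K=\infty$ when there is no spot market. \citet{bw} suggest that commitment helps high types at the expense of low types. Proposition \ref{p1} confirms the effect on the types below $s_c$, who are served only under the ban. The effect on high types can go the other way.

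\begin{proposition}[Effects of a Ban]\label{p2}
Let $p^S=\infty$.
\begin{enumerate}
\item A ban leaves the average price $\E[t]/\E[q]$ unchanged at $c/\alpha$, and strictly lowers expected output.
\item Let $\theta$ have distribution $\theta^N$ on $(0,1)$, and fix the error distribution. For $N$ large enough, a ban makes every buyer type strictly better off and strictly lowers total surplus.
\end{enumerate}
\end{proposition}

\begin{proof}
In both regimes, $(\mu^{1/\alpha}q,\mu t)$ is feasible for every $\mu>0$ whenever $(q,t)$ is. Optimality at $\mu=1$ gives $\E[t]=c\E[q]/\alpha$. Profit is thus proportional to output. It is strictly lower under the ban, because the unique unregulated optimal allocation is not the one chosen there.

For the second claim, let $N\to\infty$. Without a cap, $A_c=1-(\theta^{-N}-1)/N$ tends to $1$ in probability, so $W_\infty\to\zeta/k$. Also $s_c=-\log(N+1)/N\to0$. In both regimes $0\leq U'\leq\zeta$, so $U_c\leq\zeta|s_c|$.

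Under the ban, let $g=(\varphi/v)^{k-1}\in[0,1]$. Buyer surplus is $\E[v^kng]$, and profit is
\[
\E\big[v^k\big((1-n)g-\alpha g^{1/\alpha}\big)\big].
\]
The integrand is strictly concave in $g$, with maximizer $g_*=(1-n)_+^{k-1}$. The seller could offer every type the optimal static menu for $\theta=1$. The profit from doing so converges to the limiting value of the displayed expression at $g_*$. Hence $g-g_*\to0$ in probability. By dominated convergence,
\[
W_0\to\E\big[z^k(g_*-\alpha g_*^{1/\alpha})\big]<\zeta/k,\qquad \int U\,dF\to\E[z^kng_*]>0 .
\]
On $[s_c,0)$ we have $U\geq\int U\,dF-\zeta|s_c|$, which exceeds $U_c$ for large $N$. Below $s_c$ we have $U>0=U_c$.
\end{proof}

In the setting of the second claim, Theorem \ref{t2} shows that an intermediate cap yields more total surplus than either a ban or unrestricted commitment.

\section{Conclusion}

Limiting commitment does not stop a provider from screening forecasts. In our model the provider responds by cutting prices for small committed buyers and by separating large buyers through volume discounts. A mild cap raises total surplus even though no rival is foreclosed, while a ban can lower it. The size of the enforceable commitment is therefore a natural object of policy.

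Our shape conditions exclude forecasts that are bounded away from zero and errors with bounded support. In particular they exclude the uniform running example of \citet{bw}. In such cases the solution of \eqref{sys} need not be monotone, and a form of ironing may be required. We have also not located the best cap, and we have held the spot price fixed. A spot price that responds to the cap would connect these results to the concern about entry.

\end{document}
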